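# Reward-Biased Estimation for Neural Contextual Bandits: Regret Governed by the Optimal Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung and Hsieh (2022) bound the regret of reward-biased maximum likelihood estimation (RBMLE) in $K$-armed neural contextual bandits by $\widetilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of all $TK$ contexts. Elimination methods attain $\widetilde O(\sqrt{\tilde dT})$. Both bounds can be vacuous even when the best context never changes. We propose an RBMLE algorithm that uses reward biases of both signs and, suitably tuned, has regret

$$\widetilde O\Big(\sqrt{T\min\{\tilde d,\;K\tilde d_{\rm opt}\}}\Big),$$

where $\tilde d_{\rm opt}$ is the effective dimension of the contexts of the optimal arms alone. A lower bound matches this up to logarithmic factors. When the optimal contexts have covering dimension $k$ and the others are arbitrary, we show that the minimax regret is $\widetilde\Theta\big(K^{\frac{k+1}{4k+2}}T^{\frac{3k+1}{4k+2}}\big)$. The algorithm runs by gradient ascent and inverts no matrix. Width $\widetilde O(T^7)$ suffices, with no eigenvalue condition on the neural tangent kernel.

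## 1 Introduction

A learner that acts on its best current estimate may never collect the data that would correct it. RBMLE was introduced in adaptive control to repair this (Kumar and Becker, 1982). It tilts the likelihood toward models that promise more reward. The principle has since been carried to multi-armed bandits (Liu et al., 2020) and linear bandits (Hung et al., 2021).

Hung and Hsieh (2022) extended it to rewards modeled by a neural network. Their main theorem gives regret $\widetilde O(\tilde d\sqrt T)$ at width $\widetilde\Omega(T^{16}+T^6K^6)$, provided that the neural tangent kernel (NTK) matrix is positive definite. Elimination methods improve the rate to $\widetilde O(\sqrt{\tilde dT})$ (Kassraie and Krause, 2022; Salgia et al., 2023), which is optimal as a function of $\tilde d$.

However, $\tilde d$ counts every context that is offered. If a few good items compete with a stream of unrelated poor ones, then $\tilde d$ is nearly linear in $T$. To remove the poor items from the bound, three questions must be answered.

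- *How can the learner avoid paying for every unfamiliar arm?* A positive reward bias is attracted to these arms. A negative bias avoids them, but does not explore.
- *How should it explore without knowing which arms matter?* The optimal contexts are not marked, and the reward function cannot be learned everywhere.
- *How can regularization error be controlled?* In a confidence interval, the norm of the reward function multiplies the dimension. Sharp nonparametric rates require the two to add.

Our contributions are as follows.

- We propose NeuralRBMLE with signed biases (NeuralRBMLE-SB). Its regret against any fixed sequence of arms is controlled by the effective dimension of that sequence (Theorem 1). The same algorithm also attains $\widetilde O(\sqrt{\tilde dT})$.
- We prove matching lower bounds (Theorem 2). In particular, we determine the minimax regret, up to logarithms, on the class $\mathcal P_k$ of problems whose optimal contexts have covering dimension $k$.
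- We give a problem on which the kernel form of the original NeuralRBMLE has linear regret, while our algorithm has regret $\widetilde O(\sqrt T)$ (Proposition 1).

The table omits logarithmic factors. Here $\lambda$ is the regularization parameter and $S$ is the NTK norm of the reward function. Both are treated as constants where not shown.

| Method | Regret bound | Guarantee on $\mathcal P_k$ |
|---|---|---|
| NeuralUCB, NeuralTS, NeuralRBMLE | $\tilde d\sqrt T$ | vacuous |
| Elimination methods | $\sqrt{\tilde dT}$ | vacuous |
| Inverse gap weighting with kernel regression | $\sqrt{KT(\tilde d+\lambda S^2)}$ | $K^{1/2}T^{3/4}$ |
| **This paper** | $\sqrt{T\min\{\tilde d,K\tilde d_{\rm opt}\}}$ | $K^{\frac{k+1}{4k+2}}T^{\frac{3k+1}{4k+2}}$ (optimal) |

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|z\|_V^2=z^\top Vz$. The letter $C$ denotes absolute constants, and $C_L$ denotes quantities bounded by a fixed polynomial in the depth $L$. The symbol $\widetilde O$ hides logarithmic factors.

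## 2 Problem Formulation

### 2.1 Contextual Bandits with General Rewards

In round $t\in[T]$ the learner sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and picks an arm $a_t$. Writing $x_t=x_{t,a_t}$, it observes

$$r_t=h(x_t)+\xi_{t,a_t}.$$

The unknown function $h$ takes values in $[0,1]$. The noise vectors $(\xi_{t,a})_{a\in[K]}$ are independent across rounds, with centered $\nu$-sub-Gaussian entries.

The contexts are arbitrary but fixed before play. This is implicit in Hung and Hsieh (2022), whose initialization lemmas treat the contexts as a fixed list.

For a sequence of arms $u\in[K]^T$, define

$$\mathcal R_u(T)=\sum_{t=1}^T\big(h(x_{t,u_t})-h(x_t)\big).$$

The regret is $\mathcal R(T)=\mathcal R_{a^*}(T)$, where $a^*_t\in\arg\max_a h(x_{t,a})$.

### 2.2 Neural Function Approximation

We use the ReLU network of depth $L\ge2$ and even width $m$,

$$f(x;\theta)=\sqrt m\,W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),$$

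with gradient $g(x;\theta)=\nabla_\theta f(x;\theta)$. The initialization $\theta_0$ is that of Zhou et al. (2020). Each hidden matrix has the form $\mathrm{diag}(W,W)$, where $W$ has independent $\mathcal N(0,4/m)$ entries. The last layer is $(v^\top,-v^\top)$, where $v$ has independent $\mathcal N(0,2/m)$ entries.

## 3 An Overview of the RBMLE Principle

Fix a set $\Psi$ of past rounds, labels $y=(y_s)_{s\in\Psi}$, a context $x$ and a bias weight $c\in\mathbb R$. With a Gaussian surrogate likelihood, the arm-specific RBMLE objective is

$$-\frac12\sum_{s\in\Psi}\big(f(x_s;\theta)-y_s\big)^2-\frac{m\lambda}{2}\|\theta-\theta_0\|^2+c\,f(x;\theta).\tag{1}$$

Let $\phi(x)=g(x;\theta_0)/\sqrt m$, let $\Phi$ have rows $\phi(x_s)^\top$ for $s\in\Psi$, and put $V=\lambda I+\Phi^\top\Phi$. For the linearized network, the maximizer of (1) predicts

$$\phi(x)^\top V^{-1}\Phi^\top y+c\,\|\phi(x)\|_{V^{-1}}^2\tag{2}$$

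at $x$. This formula can be used in three ways.

- **Positive bias.** NeuralRBMLE takes $c\asymp\sqrt t$. Its regret is charged to the uncertainty of the arms it plays.
- **Negative bias.** With $c<0$, the prediction is a lower estimate up to a small shift. Maximizing lower estimates costs only the uncertainty of the comparator, as in offline learning (Jin et al., 2021).
- **Positive bias with zero labels.** With $y=0$, the prediction measures uncertainty without reading any reward.

## 4 RBMLE with Signed Biases

### 4.1 Design of the Algorithm

We use $M$ levels. Level $\ell$ has accuracy $\epsilon_\ell=2^{-\ell}$ and bias weight $\alpha_\ell=\beta^2 2^\ell$, where $\beta$ is a parameter.

- **Separate data.** Level $\ell$ has its own set $\Psi_\ell$ of rounds, following Auer (2002).
- **Screening by negative bias.** An arm passes a level if its lower estimate is close to the best lower estimate. An unfamiliar arm can therefore be discarded although it might be optimal.
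- **A random stopping level.** Screening stops at level $\ell$ with probability proportional to $1/\epsilon_\ell$. This is a layered form of inverse gap weighting (Abe and Long, 1999).

### 4.2 Implementation by Gradient Ascent

Let $\mathrm{Fit}(\Psi,y,x,c)$ be the value $f(x;\theta)$ after $J$ steps of gradient ascent on (1), started at $\theta_0$ with step size $\eta$. Ties are broken by the smallest index.

> **Algorithm 1: NeuralRBMLE-SB**
>
> Start with $\Psi_1=\dots=\Psi_M=\emptyset$. In each round $t$:
>
> 1. Independently draw $\ell_t\in[M]$ with probabilities $p_\ell=2^{\ell-1}/(2^M-1)$, and $i_t$ uniformly from $[2K]$.
> 2. Set $A_1=[K]$ and $I_0\equiv-\infty$. For $\ell=1,\dots,\ell_t-1$, compute
> $$I_\ell(a)=\max\big\{I_{\ell-1}(a),\ \mathrm{Fit}(\Psi_\ell,r,x_{t,a},-\alpha_\ell)-3\epsilon_\ell\big\},\qquad a\in A_\ell,$$
> $$A_{\ell+1}=\Big\{a\in A_\ell:\ I_\ell(a)\ge\max_{a'\in A_\ell}I_\ell(a')-8\epsilon_\ell\Big\}.$$
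> 3. If $i_t\in A_{\ell_t}$, play $i_t$. Otherwise play the arm $a\in A_{\ell_t}$ that maximizes $\mathrm{Fit}(\Psi_{\ell_t},0,x_{t,a},+\alpha_{\ell_t})$.
> 4. Observe $r_t$ and add $t$ to $\Psi_{\ell_t}$.

**Remark 1.** The sets $\Psi_\ell$ are disjoint, so round $t$ needs at most $KJ(t+M)$ gradient evaluations. This is essentially the cost of the gradient-ascent variant NeuralRBMLE-GA.

**Remark 2.** Hung and Hsieh state their theorem for a family of surrogate likelihoods, whereas we use only the Gaussian one. The surrogate is the learner's choice, so this places no further restriction on the rewards.

## 5 Regret Analysis of NeuralRBMLE-SB

**Assumption 1.** Every context has unit norm and satisfies $[x]_j=[x]_{j+d/2}$ for $j\le d/2$.

This is the normalization of Hung and Hsieh, and it gives $f(x;\theta_0)=0$. We drop their eigenvalue condition.

Let $H$ be the NTK matrix of all $TK$ contexts and $\mathcal H$ the reproducing kernel Hilbert space of the NTK (Appendix A). Let $H_u$ be the $T\times T$ submatrix for the contexts $x_{t,u_t}$. Define

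$$\Gamma_u(\lambda)=\log\det(I+H_u/\lambda),\qquad \Gamma=\max_{u}\Gamma_u(\lambda),$$

$$\tilde d=\frac{\log\det(I+H/\lambda)}{\log(1+TK/\lambda)},\qquad \tilde d_{\rm opt}=\frac{\Gamma_{a^*}(\lambda)}{\log(1+TK/\lambda)}\le\tilde d .$$

Let $S\in[0,\infty]$ be the least norm of a function in $\mathcal H$ that agrees with $h$ on all contexts. When $H$ is invertible, $S^2=\mathbf h^\top H^{-1}\mathbf h$, where $\mathbf h$ lists the mean rewards. Our main bound needs only the smaller, always finite quantity

$$E=\max_{u}\min_{h'\in\mathcal H}\Big\{\sum_t\big(h'(x_{t,u_t})-h(x_{t,u_t})\big)^2+\lambda\|h'\|_{\mathcal H}^2\Big\}\le\lambda S^2 .$$

Finally, put $\Lambda=\log(16T^2K/\delta)$, $\lambda_-=\min\{\lambda,1\}$ and $B=3\beta\sqrt{TL/\lambda_-}$.

**Theorem 1.** *Let $\delta\in(0,1)$, $\lambda>0$, $\beta\ge8(1+\nu)\sqrt\Lambda$ and $2\le2^M\le\sqrt T/\beta$. Under Assumption 1, run Algorithm 1 with*

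$$\eta=\frac1{m(\lambda+2TL)},\qquad J=\big\lceil(1+2TL/\lambda)\log(2B)\big\rceil,$$

$$m\ge C_L\,\beta^8\,T^7\lambda_-^{-8}(\log m)^3(1+\log J)^6.\tag{3}$$

*Fix any $u\in[K]^T$, which may depend on $h$ and on all the contexts. With probability at least $1-\delta$,*

$$\mathcal R_u(T)\le CM\big(2^{-M}T+2^MD\big)\tag{4}$$

*for each of the following values of $D$:*

*(a) $D=K\big[\beta^2(\Gamma_u(K\lambda)+\Lambda)+E\big]$;*

*(b) $D=\beta^2(\Gamma+1)$, provided that $\beta\ge\sqrt\lambda S$.*

The proof is in Appendix C. Given an upper bound $\bar D$ on either value, the choice $M=\lfloor\log_2\sqrt{T/\bar D}\rfloor$ yields

$$\mathcal R_u(T)\le C\sqrt{T\bar D}\,\log T.\tag{5}$$

If this choice gives $M<1$, then $T\le2\sqrt{T\bar D}$ and every policy satisfies the bound.

**Corollary 1.** *Treat $\lambda,S,\nu,L$ as constants, and let $d_\wedge=\min\{\tilde d,K\tilde d_{\rm opt}\}$. Take $\beta=\max\{8(1+\nu)\sqrt\Lambda,\sqrt\lambda S\}$ and $M=\lfloor\log_2\sqrt{T/(\beta^2\bar d)}\rfloor$ for any $\bar d\ge1$. With probability at least $1-\delta$,*

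$$\mathcal R(T)=\widetilde O\Big(\sqrt{T\bar d}+d_\wedge\sqrt{T/\bar d}\Big).$$

*In particular, $\bar d=1$ gives $\widetilde O(d_\wedge\sqrt T)$, and $\bar d\asymp1+d_\wedge$ gives $\widetilde O(\sqrt{d_\wedge T})$.*

For the next result, fix $c_0\ge2$ and $k>0$. Let $\mathcal P_k$ consist of the problems, in any ambient dimension, that have $S\le1$ and satisfy the following condition. For every $\varrho\in(0,1]$, the contexts $x_{t,a_t^*}$ can be split into at most $c_0\varrho^{-k}$ sets of diameter at most $\varrho$. The learner does not know these sets.

**Corollary 2.** *Let $T\ge K$ and $\lambda=(T/K)^{k/(2k+1)}$. Treat $c_0,\nu,L$ as constants. On $\mathcal P_k$, Algorithm 1 tuned as in (5) satisfies, with probability at least $1-\delta$,*

$$\mathcal R(T)=\widetilde O\Big(K^{\frac{k+1}{4k+2}}\,T^{\frac{3k+1}{4k+2}}\Big).$$

For example, optimal contexts on an unknown curve of bounded length give $K^{1/3}T^{2/3}$. Since $u$ is arbitrary in Theorem 1, a low-dimensional sequence of nearly optimal arms also suffices, at the additional cost of its total suboptimality.

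The proof of Theorem 1 departs from the usual analysis of elimination in three places.

- *The optimal arm may be discarded.* If it is too uncertain at level $\ell$, it is still sampled there with probability at least $p_\ell/(2K)$. The potential that counts these rounds involves only the contexts $x_{t,u_t}$.
- *Lower estimates may be invalid.* In part (a), $\beta$ need not cover the regularization error. We count the rounds in which this error is large, which makes $E$ enter additively.
- *Independence survives nonlinear training.* The positive bias is trained on zero labels, so the arms stored at a level never depend on that level's noise.

**Theorem 2.** *Let $K\ge2$ and let the noise be standard Gaussian. The following hold for every algorithm.*

*(a) Let $d_1\ge2$ and $d_2\ge1$ be integers with $T\ge d_2\min\{d_1,Kd_2\}$. Some problem with $S\le1$, $\tilde d\le Ld_1$ and $\tilde d_{\rm opt}\le Ld_2$ has*

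$$\mathbb E\,\mathcal R(T)\ge\tfrac1{50}\sqrt{T\min\{d_1,Kd_2\}}.$$

*(b) If $T\ge K$, some problem in $\mathcal P_k$ has*

$$\mathbb E\,\mathcal R(T)\ge\tfrac1{50}K^{\frac{k+1}{4k+2}}T^{\frac{3k+1}{4k+2}}.$$

The proof is in Appendix D. Thus the tuned rates in both corollaries are optimal up to logarithms, including their dependence on $K$.

## 6 A Separating Example

The gain does not come from the analysis alone. Consider the two algorithms of Hung and Hsieh with the Gaussian surrogate and their suggested schedules. By (2), in the linearized model both maximize an index

$$\hat h_t(x)+c_t\,w_t(x)^2,\qquad c_t\ge\sqrt t/2.\tag{6}$$

Here $\hat h_t$ is the ridge estimate and $w_t(x)=\|\phi(x)\|_{V^{-1}}$, both computed from all past rounds. We call (6), with the exact NTK feature map, the kernel form of NeuralRBMLE.

Take $K=2$, no noise, and orthonormal contexts $e_0,\dots,e_T$ satisfying Assumption 1. Round $t$ offers $e_0$ and $e_t$, with $h(e_0)=1/2$ and $h(e_t)=0$.

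**Proposition 1.** *For fixed $\lambda$ and $L$, the index (6) has regret $T/2-O(1)$ on this problem. Algorithm 1 with $\bar d=1$ has regret $\widetilde O(\sqrt T)$ with probability at least $1-\delta$.*

## 7 Related Work

NeuralUCB (Zhou et al., 2020), NeuralTS (Zhang et al., 2021) and NeuralRBMLE have regret bounds of order $\tilde d\sqrt T$. Oh and Lee (2026) refine the quadratic bonus of linear RBMLE, with the same worst-case order. The square-root dependence on dimension comes from the layered data splitting of Auer (2002). It was developed for linear models by Chu et al. (2011) and Li et al. (2019), for kernels by Valko et al. (2013), and for networks by Kassraie and Krause (2022) and Salgia et al. (2023). Part (b) of Theorem 1 recovers this known rate, and part (a) is the new guarantee. Jin (2026) shows that the former rate is impossible for adaptively chosen contexts.

Inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) pays for regression error on all played arms. Its dimension-free bound $K^{1/2}T^{3/4}$ is the best earlier guarantee we know on $\mathcal P_k$. Deb et al. (2024) observe that bounds in $\tilde d$ can be linear, and report $\widetilde O(\sqrt{KT})$ regret with a neural regression oracle under different assumptions. By Theorem 2, that rate cannot hold uniformly on $\mathcal P_k$.

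Dependence on the comparator alone is familiar from offline pessimism (Jin et al., 2021; Nguyen-Tang et al., 2022), where the data are assumed to cover the comparator. Our learner must create this coverage itself. Girard et al. (2025) use pessimism online to compete with a policy class. Reversing the sign of a value bias to obtain pessimism appears in Cen et al. (2024). Drawing a layer with geometric probabilities appears in Lykouris et al. (2018).

Our notion of dimension also differs from that of model selection (Foster et al., 2019). There, a small model from a known list describes the rewards of all arms. Here, the rewards of suboptimal arms need have no low-dimensional description.

## 8 Conclusion

With biases of both signs, RBMLE attains regret governed by the effective dimension of the optimal arms, at the minimax rate up to logarithms. Several limitations remain. The square-root rate requires tuning with a bound on that dimension, and we do not know whether this can be avoided. Our logarithmic factors exceed those of Hung and Hsieh, so there is no gain in regret when $\tilde d$ is bounded. The required width is still large, and we report no experiments.

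# Appendix

## A Supporting Lemmas for the Regret Analysis

**Definition 1.** For $s\in[-1,1]$, let

$$\kappa_0(s)=1-\frac{\arccos s}{\pi},\qquad \kappa_1(s)=s\kappa_0(s)+\frac{\sqrt{1-s^2}}{\pi}.$$

Set $\Sigma^1=\Theta^1=s$ and

$$\Sigma^{l+1}=\kappa_1(\Sigma^l),\qquad\Theta^{l+1}=\Theta^l\kappa_0(\Sigma^l)+\Sigma^{l+1}.$$

The NTK of unit vectors $x,x'$ is $\kappa(\langle x,x'\rangle)$, where $\kappa=\Theta^L$.

Hung and Hsieh use $(\Theta^L+\Sigma^L)/2$. Its matrix lies between $H/2$ and $H$, so the two conventions change $\tilde d$ and $S^2$ by at most a factor of 2.

**Lemma 1.** *On $[0,1]$, $\kappa$ is nondecreasing and $\kappa(s)\ge s$. Also $\kappa(1)=L$ and $\kappa(0)\le L-1$. For $\varrho\in[0,1]$,*

$$\varrho/\pi\le L-\kappa(1-\varrho^2/2)\le L^2\varrho/2.$$

*Proof.* Since $\kappa_1'=\kappa_0\in[0,1]$ and $\kappa_1(1)=1$, we have $s\le\Sigma^l\le1$. Induction shows that $\Theta^l$ is nondecreasing on $[0,1]$, with $\Sigma^l\le\Theta^l\le l$ and $\Theta^l(1)=l$.

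The deficits $\Delta_l=l-\Theta^l$ satisfy $\Delta_1=1-s$ and

$$\Delta_{l+1}-\Delta_l=\Theta^l\big(1-\kappa_0(\Sigma^l)\big)+1-\Sigma^{l+1}\ge0 .$$

Taking $s=0$ gives $\kappa(0)\le L-1$. For $s=1-\varrho^2/2$ we have $\varrho\le\arccos s\le\pi\varrho/2$. Hence $\Delta_L\ge\Delta_2\ge1-s\kappa_0(s)\ge\varrho/\pi$. Moreover $\Delta_1\le\varrho/2$, and the displayed increment is at most $(l+1)\varrho/2$. Summing gives the upper bound. ∎

We use two published facts about wide networks.

**(F1)** (Arora et al., 2019, Theorem 3.1.) Consider a standard ReLU network in the NTK parametrization with hidden widths at least $C_L\varepsilon^{-4}\log(L/\delta')$. For two fixed unit inputs, the inner product of the gradients at initialization is within $\varepsilon$ of the NTK with probability at least $1-\delta'$.

This applies to $\langle\phi(x),\phi(x')\rangle$. The two halves of our network carry equal forward signals and opposite backward signals. With the variances of Section 2.2, each layer's contribution therefore equals that of a standard network of width $m/2$ on the normalized half-inputs.

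**(F2)** (Zhou et al., 2020, Lemmas B.4 and B.5, after Cao and Gu, 2019, and Allen-Zhu et al., 2019.) Suppose that

$$C(mL)^{-3/2}\log^{3/2}(TKL^2/\delta')\le\tau\le C^{-1}L^{-6}(\log m)^{-3}.$$

With probability at least $1-\delta'$, for all $TK$ contexts and all $\|\theta-\theta_0\|\le\tau$,

$$|f(x;\theta)-\langle g(x;\theta_0),\theta-\theta_0\rangle|\le C\tau^{4/3}L^3\sqrt{m\log m},$$

$$\|g(x;\theta)-g(x;\theta_0)\|\le C\tau^{1/3}L^3\sqrt{\log m}\,\|g(x;\theta_0)\|.$$

Put $R=2B/\sqrt{\lambda_-}$, $\varepsilon_0=\lambda_-/(2T^{3/2})$ and $F(x;\omega)=f(x;\theta_0+\omega/\sqrt m)$. Define $\mu$ by

$$\mu R\sqrt T=\frac1{7(1+\log J)}.$$

**Lemma 2.** *Under (3), the following hold with probability at least $1-\delta/4$.*

*(i) For all contexts, $|\langle\phi(x),\phi(x')\rangle-\kappa(\langle x,x'\rangle)|\le\varepsilon_0$. In particular $\|\phi(x)\|^2\le2L$.*

*(ii) For all contexts and all $\|\omega\|\le R$,*

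$$|F(x;\omega)-\langle\phi(x),\omega\rangle|\le\mu R,\qquad\|\nabla F(x;\omega)-\phi(x)\|\le\mu.$$

*(iii) For any list of at most $T$ contexts, the Gram matrix $G'$ of $\phi$ and the NTK matrix $H'$ satisfy*

$$G'+\lambda I\succeq\tfrac12(H'+\lambda I),\qquad \log\det(I+G'/\lambda)\le\log\det(I+H'/\lambda)+1.$$

*Proof.* Part (i) follows from (F1) and a union bound. This needs $m\ge C_LT^6\lambda_-^{-4}\Lambda$, which (3) implies.

For (ii), apply (F2) with $\tau=R/\sqrt m$, which is admissible by (3). It gives both inequalities with $C_L\sqrt{\log m}\,R^{1/3}m^{-1/6}$ in place of $\mu$. This quantity is at most $\mu$ when

$$m\ge C_LR^8T^3(\log m)^3(1+\log J)^6.$$

Since $R=6\beta\sqrt{TL}/\lambda_-$, this is condition (3).

For (iii), part (i) gives $\|G'-H'\|_F\le T\varepsilon_0\le\lambda/2$, which proves the first claim. By concavity, the difference of the log-determinants is at most

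$$\mathrm{tr}\big((H'+\lambda I)^{-1}(G'-H')\big)\le T^{3/2}\varepsilon_0/\lambda\le1.\qquad∎$$

**Lemma 3** (see Zhdanov and Kalnishkan, 2013). *Let vectors $\phi_1,\dots,\phi_n$ have Gram matrix $G$, and let $y\in\mathbb R^n$. Put*

$$V_i=\lambda I+\sum_{j<i}\phi_j\phi_j^\top,\qquad w_i=\|\phi_i\|_{V_i^{-1}},\qquad\hat y_i=\phi_i^\top V_i^{-1}\sum_{j<i}y_j\phi_j.$$

*Then $\sum_i\log(1+w_i^2)=\log\det(I+G/\lambda)$, and*

$$\sum_i\frac{(y_i-\hat y_i)^2}{1+w_i^2}=\lambda y^\top(G+\lambda I)^{-1}y=\min_\omega\Big\{\sum_i(\langle\phi_i,\omega\rangle-y_i)^2+\lambda\|\omega\|^2\Big\}.$$

*Proof.* Under $\mathcal N(0,I+G/\lambda)$, coordinate $i$ has conditional mean $\hat y_i$ and variance $1+w_i^2$ given the earlier coordinates. Factor the density and compare the normalizing constants and the exponents. The last equality is the optimal value of ridge regression. ∎

**Lemma 4.** *Let $X_t\in\{0,1\}$ be adapted and $Y_t\in\{0,1\}$ predictable, with $\mathbb E[X_t\mid\text{past}]\ge qY_t$. With probability at least $1-e^{-\Lambda}$,*

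$$\sum_{t\le T}Y_t\le\frac2q\Big(\sum_{t\le T}X_t+\Lambda\Big).$$

*Proof.* We have $\mathbb E[e^{-X_t}\mid\text{past}]\le1-(1-e^{-1})qY_t\le e^{-qY_t/2}$. Apply Markov's inequality to $\exp\sum_t(qY_t/2-X_t)$. ∎

## B Supporting Lemmas for the Proof of Theorem 1

We first show that gradient ascent reproduces (2).

**Lemma 5.** *On the event of Lemma 2, let $\|y\|_\infty\le\beta$ and $|c|\le\beta\sqrt T$. For any context $x$, with $w=\|\phi(x)\|_{V^{-1}}$,*

$$\big|\mathrm{Fit}(\Psi,y,x,c)-\phi(x)^\top V^{-1}\Phi^\top y-cw^2\big|\le w+T^{-1/2}.$$

*Proof.* Let $\omega^\circ=V^{-1}(\Phi^\top y+c\phi(x))$. Then

$$\|\omega^\circ\|_V\le\|y\|+|c|\sqrt{2L/\lambda}\le B.$$

Put $\bar\eta=m\eta$, so that $0\prec\bar\eta V\preceq I$. In the coordinates $\omega=\sqrt m(\theta-\theta_0)$, the iteration starts at $\omega^0=0$ and reads

$$\omega^{j+1}=\omega^j-\bar\eta\big[V(\omega^j-\omega^\circ)+\Phi^\top e^j+\chi^j\big].$$

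Here $e^j_s=F(x_s;\omega^j)-\langle\phi(x_s),\omega^j\rangle$ and

$$\chi^j=\sum_{s\in\Psi}\big(F(x_s;\omega^j)-y_s\big)\big(\nabla F(x_s;\omega^j)-\phi(x_s)\big)-c\big(\nabla F(x;\omega^j)-\phi(x)\big).$$

Unrolling gives

$$\omega^j=\big[I-(I-\bar\eta V)^j\big]\omega^\circ-\zeta^j,\qquad \zeta^j=\sum_{i<j}\bar\eta(I-\bar\eta V)^{j-1-i}(\Phi^\top e^i+\chi^i).$$

We prove by induction that $\|\zeta^j\|_V\le1/2$ for $j\le J$. If this holds at $i$, then $\|\omega^i\|_V\le2B$, so $\|\omega^i\|\le R$ and $\|\Phi\omega^i\|\le2B$. Lemma 2(ii) gives $\|e^i\|\le\mu R\sqrt T\le B$. The residual vector $\Phi\omega^i+e^i-y$ thus has norm at most $4B$, and $\|\chi^i\|\le5\mu B\sqrt T$. Consequently

$$\|\Phi^\top e^i+\chi^i\|_{V^{-1}}\le\|e^i\|+\frac{\|\chi^i\|}{\sqrt\lambda}\le\frac72\mu R\sqrt T=\frac1{2(1+\log J)}.$$

Since $\|\bar\eta V(I-\bar\eta V)^n\|\le1/(n+1)$, summing over $i<j$ completes the induction.

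It follows that $\|\omega^J-\omega^\circ\|_V\le e^{-\bar\eta\lambda J}B+1/2\le1$. By Cauchy–Schwarz and Lemma 2(ii),

$$|F(x;\omega^J)-\langle\phi(x),\omega^\circ\rangle|\le w+\mu R\le w+T^{-1/2}.\qquad∎$$

For the analysis, carry out Step 2 of Algorithm 1 at all $M$ levels in every round. The resulting sets $A_{t,\ell}$ are determined before $(\ell_t,i_t)$ is drawn.

Fix $(t,\ell,a)$, and form $\Phi$ and $V$ from $\Psi_\ell$ at the start of round $t$. With $\gamma=\Phi V^{-1}\phi(x_{t,a})$, define

$$w=\|\phi(x_{t,a})\|_{V^{-1}},\qquad z=\alpha_\ell w^2,\qquad b=\sum_{s\in\Psi_\ell}\gamma_sh(x_s)-h(x_{t,a}).$$

Thus $b$ is the error that ridge regression would make without noise. Direct calculation gives

$$\|\Phi^\top\gamma-\phi(x_{t,a})\|^2+\lambda\|\gamma\|^2=\lambda w^2.\tag{7}$$

The choice of parameters gives

$$\beta w=\sqrt{z\epsilon_\ell}\le\frac{z+\epsilon_\ell}2,\qquad \frac\beta{\sqrt T}\le\epsilon_\ell,\qquad \alpha_\ell\le\beta\sqrt T.\tag{8}$$

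Call arm $a$ **uncertain** at $(t,\ell)$ if $z>\epsilon_\ell$. Call it **misfit** if $|b|>(z+3\epsilon_\ell)/2$.

**Lemma 6.** *Outside an event of probability at most $\delta/4+2TK(M+1)e^{-\Lambda}$, Lemma 2 holds, and so do the following statements for all $(t,\ell,a)$.*

*(i) If $a$ is not misfit, then*

$$h(x_{t,a})-2z-6\epsilon_\ell\le\mathrm{Fit}(\Psi_\ell,r,x_{t,a},-\alpha_\ell)-3\epsilon_\ell\le h(x_{t,a}).$$

*(ii) If $A_{t,\ell}$ contains an uncertain arm, then the maximizer over $A_{t,\ell}$ of $\mathrm{Fit}(\Psi_\ell,0,x_{t,a},\alpha_\ell)$ has $z>\epsilon_\ell/2$.*

*(iii) If $\beta\ge\sqrt\lambda S$, then no arm is misfit.*

*Proof.* Condition on $\theta_0$ and on all draws $(\ell_t,i_t)_{t\le T}$. This fixes which rounds belong to which level.

We claim that the sets $A_{t,\ell}$, and the arms played at level $\ell$, depend only on the noise in rounds of levels below $\ell$. This follows by induction on $\ell$. The set $A_{t,\ell}$ is computed from the data of lower levels. Step 3 uses only this set, the draws, and the earlier contexts played at level $\ell$.

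Condition also on the noise of the lower levels. Then $\gamma$ is fixed, and the noises observed at level $\ell$ are independent and $\nu$-sub-Gaussian. Since $\|\gamma\|\le w$ by (7),

$$\Big|\sum_{s\in\Psi_\ell}\gamma_s\xi_{s,a_s}\Big|\le\nu\sqrt{2\Lambda}\,w$$

except with probability $2e^{-\Lambda}$. Take a union bound over $(t,\ell,a)$. Except with a further probability $2TKe^{-\Lambda}$, all rewards satisfy $|r_s|\le1+\nu\sqrt{2\Lambda}\le\beta$. We work on these events and that of Lemma 2.

(i) By Lemma 5 and (8),

$$\big|\mathrm{Fit}(\Psi_\ell,r,x_{t,a},-\alpha_\ell)-h(x_{t,a})+z\big|\le|b|+\beta w+T^{-1/2}\le z+3\epsilon_\ell.$$

Rearranging gives the claim.

(ii) By Lemma 5, (8) and $\beta\ge8$,

$$\big|\mathrm{Fit}(\Psi_\ell,0,x_{t,a},\alpha_\ell)-z\big|\le(z+3\epsilon_\ell)/16.$$

An uncertain arm therefore has value above $3\epsilon_\ell/4$. Any arm with such a value has $z>9\epsilon_\ell/17$.

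(iii) Let $\tilde\gamma=(\gamma,-1)$, and let $H'$ be the NTK matrix of $(x_s)_{s\in\Psi_\ell}$ and $x_{t,a}$. Then $b^2\le S^2\tilde\gamma^\top H'\tilde\gamma$. By Lemma 2(i) and (7),

$$\tilde\gamma^\top H'\tilde\gamma\le\|\Phi^\top\gamma-\phi(x_{t,a})\|^2+\varepsilon_0\big(2T\|\gamma\|^2+2\big)\le\lambda(w^2+1/T).$$

Hence $|b|\le\beta w+\beta/\sqrt T\le(z+3\epsilon_\ell)/2$ by (8). ∎

Let $Y_{t,\ell}$ indicate that $u_t$ belongs to $A_{t,\ell}$ and is uncertain. Let $Y'_{t,\ell}$ indicate that $A_{t,\ell}$ contains a misfit arm. The next lemma shows that the uncertainty of arms other than $u_t$ costs nothing.

**Lemma 7.** *On the event of Lemma 6, for every $t$,*

$$h(x_{t,u_t})-h(x_t)\le32\,\epsilon_{\ell_t}+32\sum_{\ell=1}^M\epsilon_\ell\,(Y_{t,\ell}+Y'_{t,\ell}).$$

*Proof.* Fix $t$, and abbreviate $h_a=h(x_{t,a})$ and $A_\ell=A_{t,\ell}$. Call level $\ell$ clean if $Y_{t,\ell}=Y'_{t,\ell}=0$. Let $I_\ell^{\max}=\max_{a\in A_\ell}I_\ell(a)$. This is nondecreasing in $\ell$, because a maximizer passes to the next level and its index cannot decrease.

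Suppose levels $1,\dots,\ell$ are clean. Lemma 6(i) gives $I_\ell(a)\le h_a$ for all $a\in A_\ell$. It also gives $I_j(u_t)\ge h_{u_t}-8\epsilon_j$ whenever $j\le\ell$ and $u_t\in A_j$.

We claim that $I_\ell^{\max}\ge h_{u_t}-8\epsilon_\ell$. This is immediate if $u_t\in A_\ell$. Otherwise $u_t$ was discarded at some level $j<\ell$, and

$$I^{\max}_\ell\ge I^{\max}_j>I_j(u_t)+8\epsilon_j\ge h_{u_t}.$$

Every $a\in A_{\ell+1}$ therefore satisfies

$$h_a\ge I_\ell(a)\ge I_\ell^{\max}-8\epsilon_\ell\ge h_{u_t}-16\epsilon_\ell.$$

The inequality $h_a\ge h_{u_t}-16\epsilon_\ell$ also holds for $\ell=0$, with $\epsilon_0=1$.

Let $j$ be the smaller of $\ell_t$ and the first level that is not clean. Then $a_t\in A_j$, and all levels below $j$ are clean. Hence $h_{u_t}-h_{a_t}\le16\epsilon_{j-1}=32\epsilon_j$. ∎

## C Regret Bound of NeuralRBMLE-SB

### C.1 Proof of Theorem 1

Write $N_\ell=\sum_tY_{t,\ell}$ and $N'_\ell=\sum_tY'_{t,\ell}$. A specified pair $(\ell_t,i_t)=(\ell,a)$ is drawn with probability

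$$q_\ell=\frac{p_\ell}{2K}\in\Big[\frac{2^{\ell-M}}{4K},\ \frac1K\Big].$$

We bound the sums arising from Lemma 7.

**Step 1: the stopping level.** The variables $\epsilon_{\ell_t}\in[0,1]$ are independent, with mean at most $M2^{-M}$. Since $e^s\le1+2s$ on $[0,1]$, Markov's inequality gives, except with probability $e^{-\Lambda}$,

$$\sum_t\epsilon_{\ell_t}\le2TM2^{-M}+\Lambda.\tag{9}$$

**Step 2: misfit arms.** Apply Lemma 3 to all arms played at level $\ell$, with the noiseless labels $y_s=h(x_s)$. Let $G'$ and $H'$ be their Gram and NTK matrices. By Lemma 2(iii),

$$\sum_{t:\,\ell_t=\ell}\frac{b^2}{1+w^2}=\lambda y^\top(G'+\lambda I)^{-1}y\le2\lambda y^\top(H'+\lambda I)^{-1}y\le2E,$$

where $b$ and $w$ are evaluated at $(t,\ell,a_t)$. The last step uses the variational formula in Lemma 3, whose value can only increase when the remaining rounds are added.

Since $\alpha_\ell\ge\epsilon_\ell$, a misfit arm has

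$$|b|>\epsilon_\ell(1+w^2/2)\ge\epsilon_\ell\sqrt{1+w^2}.$$

So at most $2E\,4^\ell$ rounds of level $\ell$ play a misfit arm.

If $Y'_{t,\ell}=1$, such a round occurs with conditional probability at least $q_\ell$. Lemma 4 gives

$$\epsilon_\ell N'_\ell\le8K2^M(2E+\Lambda).\tag{10}$$

**Step 3: uncertain comparator, part (a).** Let

$$Q=\{t:\ \ell_t=\ell,\ i_t=u_t\},\qquad U=\{t\in Q:\ Y_{t,\ell}=1\}.$$

For $P\subseteq[T]$, let $H_u[P]$ be the corresponding principal submatrix of $H_u$.

In each round of $U$, the arm $u_t$ is played at level $\ell$ and has $w^2>\epsilon_\ell^2/\beta^2$. Deleting the rounds outside $U$ from $V$ can only increase these values. Lemmas 3 and 2(iii), with $\log(1+s)\ge s/2$ on $[0,1]$, give

$$\frac{|U|\,\epsilon_\ell^2}{2\beta^2}\le\log\det(I+H_u[U]/\lambda)+1\le\log\det(I+H_u[Q]/\lambda)+1.$$

Because $u$ is fixed, $Q$ contains each round independently with probability $q_\ell$. Expanding in principal minors,

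$$\mathbb E\det(I+H_u[Q]/\lambda)=\sum_{P\subseteq[T]}q_\ell^{|P|}\det(H_u[P]/\lambda)=\det(I+q_\ell H_u/\lambda)\le e^{\Gamma_u(K\lambda)}.$$

By Markov's inequality, except with probability $e^{-\Lambda}$,

$$|U|\le2\beta^24^\ell\big(\Gamma_u(K\lambda)+\Lambda+1\big).$$

Lemma 4, with $X_t=\mathbf 1\{t\in U\}$ and $q=q_\ell$, now gives

$$\epsilon_\ell N_\ell\le8K2^M4^{-\ell}(|U|+\Lambda)\le40K2^M\beta^2\big(\Gamma_u(K\lambda)+\Lambda\big).\tag{11}$$

Summing Lemma 7 over $t$ and inserting (9)–(11) proves (a).

**Step 4: uncertain comparator, part (b).** Here $N'_\ell=0$ by Lemma 6(iii). Let

$$U'=\{t:\ \ell_t=\ell,\ i_t>K,\ Y_{t,\ell}=1\}.$$

In these rounds the algorithm uses the positive bias. By Lemma 6(ii), the played arm has $w^2>\epsilon_\ell^2/(2\beta^2)$. The determinant argument of Step 3, applied to the played contexts, gives

$$|U'|\le4\beta^24^\ell(\Gamma+1).$$

Lemma 4, with $X_t=\mathbf 1\{t\in U'\}$ and $q=p_\ell/2$, yields

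$$\epsilon_\ell N_\ell\le8\cdot2^M4^{-\ell}(|U'|+\Lambda)\le40\cdot2^M\beta^2(\Gamma+1).$$

Together with Lemma 7 and (9), this proves (b).

**Step 5: failure probability.** Beyond Lemma 6, we excluded $4M+1$ events, each of probability at most $e^{-\Lambda}$. None of these probability bounds was conditioned on another good event. The total is at most

$$\delta/4+9TKMe^{-\Lambda}\le\delta/4+9\delta/16<\delta.\qquad∎$$

### C.2 Proofs of the Corollaries

*Corollary 1.* We have

$$\Gamma\le\tilde d\log(1+TK/\lambda),\qquad\Gamma_{a^*}(K\lambda)\le\tilde d_{\rm opt}\log(1+TK/\lambda),\qquad E\le\lambda S^2.$$

Also $\Gamma_{a^*}(\lambda)\ge\log(1+T/\lambda)$, so additive constants are absorbed up to logarithms. The smaller value of $D$ in Theorem 1 is therefore $\widetilde O(d_\wedge)$. Substitute the stated $M$ into (4). If $M<1$, the claim follows from $\mathcal R(T)\le T\le2\beta\sqrt{T\bar d}$. ∎

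*Corollary 2.* Take $\beta=8(1+\nu)\sqrt\Lambda$ and $\varrho=(T/K)^{-1/(2k+1)}$, so that

$$\varrho^{-k}=\lambda=\frac{T\varrho}{K\lambda}.$$

Split the optimal contexts into at most $c_0\lambda$ sets of diameter at most $\varrho$, and pick one representative from each. Project their NTK features onto the span of the representatives' features. By Lemma 1, each residual has squared norm at most $L^2\varrho$.

Hence $H_{a^*}=H'+H''$, with both terms positive semidefinite and

$$\operatorname{rank}H'\le c_0\lambda,\qquad\operatorname{tr}H'\le TL,\qquad\operatorname{tr}H''\le TL^2\varrho.$$

Concavity of $\log\det$ gives

$$\Gamma_{a^*}(K\lambda)\le\log\det\Big(I+\frac{H'}{K\lambda}\Big)+\frac{\operatorname{tr}H''}{K\lambda}\le c_0\lambda\log(1+TL)+L^2\lambda.$$

Since $E\le\lambda$, part (a) has a known bound $\bar D=\widetilde O(K\lambda)$. Apply (5). ∎

## D Lower Bounds

### D.1 Proof of Theorem 2

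We embed $n$ independent $K'$-armed bandits, where $2\le K'\le K$.

**Contexts.** Take $nK'$ points in $n$ groups of size $K'$. Let $\Pi_0,\dots,\Pi_{j_0+1}$ be successively finer partitions of these points. The partition $\Pi_0$ has one cell, $\Pi_{j_0}$ consists of the groups, and $\Pi_{j_0+1}$ consists of singletons. Let $P_j\succeq0$ be the zero-one matrix indicating a common cell of $\Pi_j$.

Choose $1=\varrho_0\ge\dots\ge\varrho_{j_0}>\varrho_{j_0+1}=0$, and put $s_j=1-\varrho_j^2/2$. The matrix

$$s_0P_0+\sum_{j=1}^{j_0+1}(s_j-s_{j-1})P_j$$

is positive semidefinite with unit diagonal. It is therefore the Gram matrix of unit vectors, and the map $x\mapsto(x,x)/\sqrt2$ makes them satisfy Assumption 1. Two points whose last common cell is in $\Pi_j$ are at distance $\varrho_j$. By Lemma 1, the NTK matrix of these points is

$$\kappa(s_0)P_0+\sum_{j=1}^{j_0+1}\big(\kappa(s_j)-\kappa(s_{j-1})\big)P_j\succeq\tfrac12\mathbf 1\mathbf 1^\top+\frac{\varrho_{j_0}}\pi I.\tag{12}$$

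**Rewards.** Assume that

$$n^2K'\le\varrho_{j_0}T.\tag{13}$$

Let $N=\lfloor T/n\rfloor\ge\max\{K',T/(2n)\}$ and $\Delta=\frac1{10}\sqrt{K'/N}$. In each group, independently, give one uniformly chosen point the mean $\frac12+\Delta$. Give all other points the mean $\frac12$. By (12), (13) and the triangle inequality,

$$S\le\frac1{\sqrt2}+\Delta\sqrt{\frac{\pi n}{\varrho_{j_0}}}\le\frac1{\sqrt2}+\frac{\sqrt{2\pi}}{10}<1.$$

Offer each group for $N$ consecutive rounds, repeating a context if $K'<K$. Offer the last group in any remaining rounds.

**Regret.** We use the standard argument of Auer et al. (2002). Earlier blocks carry no information about the good point of the current block. Let $n_a$ count the plays of point $a$ in this block. Let $\mathbb E_a$ denote expectation when $a$ is good, and $\mathbb E_0$ when no point of the block is good. Pinsker's inequality gives

$$\mathbb E_an_a\le\mathbb E_0n_a+\tfrac12N\Delta\sqrt{\mathbb E_0n_a}.$$

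Averaged over $a$, the right side is at most $N/K'+N/20\le0.55N$. Hence some choice of good points has

$$\mathbb E\,\mathcal R(T)\ge0.45\,nN\Delta\ge0.03\sqrt{nK'T}.\tag{14}$$

**Part (a).** Take $j_0=1$, $\varrho_1=1$, $n=\min\{d_2,\lfloor d_1/2\rfloor\}$ and $K'=\min\{K,\lfloor d_1/n\rfloor\}$. Then

$$\tfrac12\min\{d_1,Kd_2\}\le nK'\le\min\{d_1,Kd_2\}.$$

So (13) holds, and (14) gives the stated bound.

The matrices $H$ and $H_{a^*}$ have ranks at most $d_1$ and $d_2$, and traces at most $TKL$. Since $\log(1+TKL/\lambda)\le L\log(1+TK/\lambda)$, we obtain $\tilde d\le Ld_1$ and $\tilde d_{\rm opt}\le Ld_2$.

**Part (b).** Take $K'=K$, and let $n=2^{j_0}$ be the largest power of two not exceeding $(T/K)^{k/(2k+1)}$. For $j\le j_0$, let $\Pi_j$ have $2^j$ cells and set $\varrho_j=2^{-j/k}$. Then $\varrho_{j_0}=n^{-1/k}$, so (13) holds and (14) gives the stated bound.

It remains to check the covering condition. If $\varrho\ge\varrho_{j_0}$, take the least $j$ with $\varrho_j\le\varrho$. The cells of $\Pi_j$ have diameter at most $\varrho$, and there are $2^j\le2\varrho^{-k}$ of them. If $\varrho<\varrho_{j_0}$, use the $n<\varrho^{-k}$ optimal contexts as singletons. The problem therefore belongs to $\mathcal P_k$. ∎

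### D.2 Proof of Proposition 1

By Lemma 1, the NTK matrix of $e_0,\dots,e_T$ is

$$(L-\kappa(0))I+\kappa(0)\mathbf 1\mathbf 1^\top\succeq I.$$

Thus $S\le1/2$. Since $H_{a^*}$ has rank one, $\tilde d_{\rm opt}\le L$, and Corollary 1 gives the claim for Algorithm 1.

Now consider (6). A noiseless ridge estimate has norm at most $S$, so $|\hat h_t|\le\sqrt L/2$. The feature of $e_t$ is at distance at least 1 from the span of the earlier features, so $w_t(e_t)^2\ge1/\lambda$. After $n$ plays of $e_0$, we have $w_t(e_0)^2\le1/n$.

Once $n\ge2\lambda$ and $t>16L\lambda^2$, the index of $e_t$ exceeds that of $e_0$ by at least

$$\frac{\sqrt t}{4\lambda}-\sqrt L>0.$$

Hence $e_0$ is played at most $16L\lambda^2+2\lambda+1$ times, and every other round costs $1/2$. ∎
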